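\documentclass{amsart}
\usepackage{amsfonts, amssymb, amsmath, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[A correlation inequality and exact one-sided tests]{A correlation inequality for log-linear models and exact one-sided tests to compare contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

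\begin{abstract}
We prove a correlation inequality of FKG type on the fibers of an arbitrary log-linear model: two statistics which are monotone in the same direction along each move of the Graver basis are non-negatively correlated. It follows that the exact one-sided test based on a linear statistic keeps its level, on every fiber, over a set of distributions defined by explicit binomial inequalities. For quasi-symmetry, and for the comparison of the odds ratios of two tables under any base model, these inequalities are also necessary. The same method gives, for each fixed pair of nested models, a necessary and sufficient condition on the fitted values for the exact null distribution of the likelihood ratio statistic to approach the chi-square law.
\end{abstract}

\maketitle

\section{Introduction}

Many questions about contingency tables have a direction. One asks whether a society is more mobile than another, or whether two raters agree more after training than before. The hypotheses are then inequalities between odds ratios, see the survey \cite{AC} and, for mobility tables, \cite{Xie}. An exact $p$-value can be obtained with the Diaconis--Sturmfels algorithm \cite{DS}, but it is computed under the hypothesis that all these inequalities are equalities. With one degree of freedom, monotonicity of the likelihood ratio shows that it remains valid on the whole one-sided hypothesis. With more degrees of freedom it may not.

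Bocci and Rapallo \cite{BR} introduced log-linear models and exact tests to compare several tables under quasi-independence and quasi-symmetry. They proposed one-sided tests and their semi-algebraic characterization as a subject for further work. What such tests require is a correlation inequality for the hypergeometric distribution on a fiber. This property, called cone order association in \cite{CSS}, is known in special cases. The FKG theorem \cite{FKG} gives it for log-supermodular distributions on distributive lattices, for example for orientations of a planar graph with given degrees \cite{Propp}. For the central distribution of the independence model, see the unbiased tests of \cite{CS} and the inequality for random permutations in \cite{JLL}. For variables conditioned on a single sum, see \cite{JP}. We are not aware of a result of this kind for general log-linear models, or for quasi-symmetry in general size.

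In this paper we prove such an inequality for every log-linear model, every fiber and every value of the odds ratios (Theorem \ref{fkg}). The only hypothesis is that the two statistics agree in direction along each move of the Graver basis. No lattice structure is assumed. We deduce that the exact test which rejects for large values of $w\cdot x$ is valid on all fibers whenever the cell probabilities satisfy
\[
p^{g^+}\le p^{g^-}\qquad\text{for all Graver moves $g$ with $w\cdot g>0$.}
\]
For quasi-symmetry, and for the test of equal odds ratios in two tables under any base model, it is valid nowhere else (Theorem \ref{semialg}). This gives a semi-algebraic characterization of the kind proposed in \cite{BR}. For the same models we determine all the cones for which association holds (Theorem \ref{cones}).

Our method also settles, for fixed models, when the exact test for nested models used in \cite{BR} can be replaced by its chi-square approximation. Sufficient conditions for the unconditional approximation in sparse tables are due to Haberman \cite{Hab}, and the conditional problem for $2\times2$ tables is treated in \cite{KY}. Takayama, Kuriki and Takemura \cite{TKT} showed that conditional means and fitted values are asymptotically equivalent, with a Gaussian limit, when the sufficient statistic grows along a ray. This approximation underlies the sampler in \cite{Mano}. We prove that the two differ by at most a constant depending only on the model (Theorem \ref{prox}). We then prove that the chi-square approximation holds along a sequence of fibers if and only if the cells with large fitted values identify the parameters under test (Theorem \ref{chisq}).

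All these results come from a decomposition of two independent tables of the same fiber. The use of two copies is classical \cite{Gin}. Conditioning on their sum and exchanging parts of them is the idea behind cluster swapping \cite{Shef}, foldings \cite{BG} and windable functions \cite{McQ}. The additional ingredient here is a counting identity, Lemma \ref{split}, which produces independent exchanges for any system of linear constraints.

Two questions remain open. One is to find the exact region of validity for the models not covered by our converse, such as quasi-independence on a single table. The other is to extend Theorem \ref{chisq} to a growing number of cells.

Sect.~\ref{recall} fixes the notation and recalls the models. Sect.~\ref{two} contains the decomposition and the correlation inequality. One-sided tests are studied in Sect.~\ref{onesided} and the chi-square approximation in Sect.~\ref{nested}. In Sect.~\ref{examples} we apply the results to mobility and rater agreement tables.

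\section{Log-linear models and Graver bases}\label{recall}

A log-linear model on $K$ cells is given by an integer $K\times d$ matrix $A$, with rows $a_1,\dots,a_K$, whose column space $\im A$ contains the vector of ones. Its fibers are the non-empty sets
\[
\F_b=\{x\in\N^K : A^tx=b\},
\]
and they are finite. For $\theta\in\R^K$ we put
\[
P_{b,\theta}(x)=\frac{1}{Z_b(\theta)}\,\frac{e^{\theta\cdot x}}{x!},\qquad x\in\F_b,
\]
where $x!=\prod_k x_k!$ and $Z_b(\theta)$ is the normalizing constant. A Poisson or multinomial table with positive cell probabilities $p$ has conditional distribution $P_{b,\log p}$ given its sufficient statistic. When $p$ belongs to the model, this is the hypergeometric distribution $P_{b,0}$.

A move is a vector $g=g^+-g^-\in\Z^K$ with $A^tg=0$. Its degree is $\sum_kg_k^+=\sum_kg_k^-$, and its odds ratio is $p^{g^+}/p^{g^-}$. We assume that nonzero moves exist. Write $g'\sqsubseteq g$ if each $g'_k$ lies between $0$ and $g_k$. The \emph{Graver basis} $\G=-\G$ is the finite set of $\sqsubseteq$-minimal nonzero moves. A \emph{circuit} is a nonzero move with minimal support and coprime entries. Circuits belong to $\G$. With $\nu=K-\rank A$, every nonzero real vector $y\in\ker A^t$ can be written as
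\begin{equation}\label{conformal}
y=t_1c_1+\dots+t_sc_s,\qquad s\le\nu,\quad t_j>0,
\end{equation}
where the $c_j$ are circuits with $t_jc_j\sqsubseteq y$, see \cite[Chapter 4]{St}.

For $I\times I$ tables, the independence model fixes the row and column sums. Quasi-independence also fixes the diagonal, and quasi-symmetry fixes the row and column sums and all the sums $x_{ij}+x_{ji}$. In these three cases $\G$ consists of circuits. For independence they are the loops, that is, the cycles of the bipartite graph of rows and columns, with alternating entries $\pm1$. For quasi-independence they are all the loops which avoid the diagonal. For quasi-symmetry they are the symmetric loops $[i_1,\dots,i_r]$, with $r\ge3$ distinct indices. Such a loop has $+1$ in the cells $(i_1,i_2),\dots,(i_r,i_1)$ and $-1$ in the transposed cells.

Given a base model $A$, three models for a stack of $H\ge2$ tables are defined in \cite{BR}:
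\begin{itemize}
\item $M_0$ fixes the size of each layer and the sufficient statistic of the pooled table;
\item $M_1$ fixes the sufficient statistic of each layer;
\item $M_2$ fixes the sufficient statistic of each layer and the pooled table.
\end{itemize}
Thus $M_2$ states that each move of $A$ has the same odds ratio in all the layers. For $H=2$, the Graver moves of $M_2$ are the pairs $(g,-g)$ with $g$ a Graver move of $A$, and likewise for circuits.

\begin{definition}
A model is \emph{paired} if there is an involution $k\mapsto k'$ of the cells such that $g_k+g_{k'}=0$ for every move $g$ and every cell $k$.
\end{definition}

Up to cells with fixed counts, these are the Lawrence liftings of \cite[Chapter 7]{St}. Quasi-symmetry is paired by transposition, and so are the models $M_1$ and $M_2$ built on it, for every $H$. For $H=2$ and any base model, $M_2$ is paired by exchanging the layers. We need the following standard fact.

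\begin{lemma}\label{twopoint}
In a paired model, $\{g^+,g^-\}$ is a fiber for every $g\in\G$.
\end{lemma}
\begin{proof}
Let $x$ be in the fiber of $g^+$ and put $y=g^+-x$. Then $y_k\le g_k^+$ and $-y_k=y_{k'}\le g_{k'}^+=g_k^-$. Hence $y\sqsubseteq g$, so that $y=0$ or $y=g$.
\end{proof}

\section{Comparison of two tables in the same fiber}\label{two}

The difference of two tables in a fiber is a sign-compatible sum of Graver moves, usually in many ways. We show that the sum can be chosen at random so that the signs of its terms are independent.

Let $\Omega$ be a finite set, with a vector $v_i\in\Z^d$ for each $i\in\Omega$. For $U\subseteq\Omega$ put
\[
\Sigma(U)=\Big\{\sigma\in\{-1,1\}^U:\ \sum_{i\in U}\sigma_iv_i=0\Big\}.
\]
This set is closed under $\sigma\mapsto-\sigma$. We call $U$ an \emph{atom} if $|\Sigma(U)|=2$.

\begin{lemma}\label{split}
If $\Sigma(\Omega)\ne\emptyset$, the uniform distribution on $\Sigma(\Omega)$ is a mixture of uniform distributions on products $\Sigma(U_1)\times\dots\times\Sigma(U_s)$, where $U_1,\dots,U_s$ is a partition of $\Omega$ into atoms.
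\end{lemma}
\begin{proof}
We use induction on $|\Omega|$. If $\Omega$ is empty or an atom there is nothing to prove, so let $n=|\Sigma(\Omega)|>2$. For a sign vector $\sigma$, count the subsets $U$ such that
\[
\sigma\in\Sigma(U)\times\Sigma(\Omega\setminus U).
\]
If $\sigma\notin\Sigma(\Omega)$ there are none. If $\sigma\in\Sigma(\Omega)$, a subset $U$ has this property exactly when reversing the signs on $U$ gives an element of $\Sigma(\Omega)$. Therefore there are $n$ such subsets, whatever $\sigma$ is. Two of them are $\emptyset$ and $\Omega$. In terms of indicator functions,
\[
\mathbf 1_{\Sigma(\Omega)}=\frac1{n-2}\sum_{\emptyset\ne U\subsetneq\Omega}\mathbf 1_{\Sigma(U)\times\Sigma(\Omega\setminus U)} .
\]
Now apply the induction hypothesis to both factors of each nonzero term.
\end{proof}

\begin{proposition}\label{cubes}
Let $X$ and $Y$ be independent with distribution $P_{b,\theta}$. They can be realized together with a random list $(u;g_1,\dots,g_r)$, where $u\in\N^K$, $r\ge0$ and $g_j\in\G$, in such a way that
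\begin{equation}\label{cube}
X=u+\sum_{j=1}^r(\varepsilon_jg_j)^+,\qquad Y=u+\sum_{j=1}^r(\varepsilon_jg_j)^- ,
\end{equation}
and, given the list, $\varepsilon_1,\dots,\varepsilon_r$ are independent uniform signs.
\end{proposition}
\begin{proof}
Condition on $X+Y=z$. The probability of a pair $(x,y)$ of tables of $\F_b$ with sum $z$ is then proportional to $z!/(x!\,y!)$. Let $\Omega$ be a set of individuals, $z_k$ of which lie in the cell $k$, and let $v_i=a_k$ when $i$ lies in the cell $k$. A sign vector $\sigma$ splits $z$ into the table $x$ of the positive individuals and the table $y$ of the negative ones. Each splitting arises from $z!/(x!\,y!)$ sign vectors. Since $A^tz=2b$, both tables lie in $\F_b$ if and only if $\sigma\in\Sigma(\Omega)$. So $(X,Y)$ is obtained from a uniform element of $\Sigma(\Omega)$.

By Lemma \ref{split}, we may first draw a partition into atoms, and then choose one of the two elements $\pm\sigma_U$ of $\Sigma(U)$, uniformly and independently for each atom $U$. Let $s$ and $t$ be the tables of the positive and negative individuals of $\sigma_U$. The atom contributes $(s,t)$ or $(t,s)$ to $(X,Y)$.

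Suppose that $s$ and $t$ share a cell. Reversing two individuals of opposite signs in that cell gives another element of $\Sigma(U)$, which must be $-\sigma_U$. So $U$ consists of these two individuals, and $s=t$. We let $u$ be the sum of the tables $s$ over the atoms of this kind.

Otherwise $g=s-t$ is a nonzero move with $g^+=s$ and $g^-=t$. A move $g'\sqsubseteq g$ other than $0$ and $g$ would select a proper non-empty subset of $U$ with signed sum zero. Reversing this subset would give a third element of $\Sigma(U)$. Hence $g\in\G$, and these moves form the list $g_1,\dots,g_r$.
\end{proof}

A function $f:\F_b\to\R$ is \emph{increasing along} $g$ if $f(x+g)\ge f(x)$ whenever $x,x+g\in\F_b$. It is \emph{constant along} $g$ if equality always holds.

\begin{theorem}\label{fkg}
Consider any log-linear model and let $f,h:\F_b\to\R$. Suppose that for each $g\in\G$ one of the following holds:
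\begin{itemize}
\item[i)] $f$ and $h$ are both increasing along $g$, or both increasing along $-g$;
\item[ii)] one of $f$ and $h$ is constant along $g$.
\end{itemize}
Then $\Cov_{b,\theta}(f,h)\ge0$ for every $\theta\in\R^K$.
\end{theorem}
\begin{proof}
With $X,Y$ as in Proposition \ref{cubes}, we have $2\Cov_{b,\theta}(f,h)=\E[\tilde f\tilde h]$, where $\tilde f=f(X)-f(Y)$ and $\tilde h=h(X)-h(Y)$. Fix the list. Then $\tilde f$ and $\tilde h$ are odd functions of $\varepsilon\in\{-1,1\}^r$, so they have mean zero.

Changing $\varepsilon_j$ from $-1$ to $1$ adds $g_j$ to $X$ and subtracts it from $Y$. Hence $\tilde f$ is non-decreasing in $\varepsilon_j$ if $f$ is increasing along $g_j$, and does not depend on $\varepsilon_j$ if $f$ is constant along $g_j$. The same holds for $\tilde h$. Let $R$ be the set of indices $j$ such that both functions depend on $\varepsilon_j$. After replacing some pairs $(g_j,\varepsilon_j)$ by their opposites, both are non-decreasing in $\varepsilon_R$.

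Given $\varepsilon_R$, the two functions depend on disjoint sets of signs, so
\[
\E[\tilde f\tilde h]=\E\big[\,\E[\tilde f\mid\varepsilon_R]\;\E[\tilde h\mid\varepsilon_R]\,\big].
\]
The two factors are non-decreasing and have mean zero. By Harris' inequality \cite{Har}, non-decreasing functions of independent signs are non-negatively correlated, so the right side is non-negative. It remains to average over the list.
\end{proof}

\begin{example}
Take quasi-symmetry with $x_{ij}+x_{ji}=1$ on the edges of a simple graph, and $0$ elsewhere. Then $P_{b,0}$ is uniform on the orientations of the graph with given out-degrees. Choose a preferred direction for each cycle, and call a function increasing if it does not decrease when a directed cycle is reversed into its preferred direction. By Theorem \ref{fkg}, any two increasing functions are non-negatively correlated. For a plane graph with all cycles directed clockwise, this is the FKG inequality on the lattice of \cite{Propp}. Here the graph and the directions are arbitrary.
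\end{example}

\section{Exact one-sided tests}\label{onesided}

Let $C\subseteq\R^K$ be a cone of parameters, and consider the hypothesis $\theta\in-C$ against alternatives in $C$. A function $f$ on a fiber is \emph{$C$-increasing} if $f(y)\ge f(x)$ whenever $\delta\cdot(y-x)\ge0$ for all $\delta\in C$. The statistics $\delta\cdot x$ with $\delta\in C$ have this property. So does the likelihood ratio statistic for $\theta=0$ against $\theta\in C$, because on $\F_b$ it has the form $2\sup_{\delta\in C}\{\delta\cdot x-\kappa_b(\delta)\}$.

\begin{theorem}\label{cones}
Consider the following statements.
\begin{itemize}
\item[(a)] There are no $g\in\G$ and $\delta,\delta'\in C$ with $\delta\cdot g>0>\delta'\cdot g$.
\item[(b)] $\Cov_{b,\theta}(f,h)\ge0$ for all $b,\theta$ and all $C$-increasing $f,h$.
\item[(c)] $\E_{b,\theta+\delta}f\ge\E_{b,\theta}f$ for all $b,\theta$, all $\delta\in C$ and all $C$-increasing $f$.
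\end{itemize}
In every log-linear model, (a) implies (b) and (b) implies (c). In a paired model the three statements are equivalent.
\end{theorem}
\begin{proof}
Under (a), for each $g\in\G$ all the $C$-increasing functions are increasing along $g$, or all are increasing along $-g$. So (b) follows from Theorem \ref{fkg}. For $\delta\in C$ the function $e^{\delta\cdot x}$ is $C$-increasing, and
\begin{equation}\label{tilt}
\E_{b,\theta+\delta}f-\E_{b,\theta}f=\frac{\Cov_{b,\theta}(f,e^{\delta\cdot X})}{\E_{b,\theta}\,e^{\delta\cdot X}} .
\end{equation}
Thus (b) implies (c). Finally, let the model be paired and $\delta\cdot g>0>\delta'\cdot g$. On the fiber $\{g^+,g^-\}$, passing from $\theta$ to $\theta+\delta$ strictly raises the probability of $g^+$. It therefore lowers the mean of the $C$-increasing function $\delta'\cdot x$, and (c) fails.
\end{proof}

Under (a), an exact test based on a $C$-increasing statistic thus has monotone power in the directions of $C$. It keeps its level on $-C$, and it is unbiased when randomized to attain that level at $\theta=0$. The implication from (a) to (c) is a probabilistic counterpart of the monotonicity of optimal network flows in \cite{GV}.

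We now fix the statistic and look for the largest null hypothesis. For $w\in\R^K$, the exact one-sided $p$-value of a table $x\in\F_b$ is
\[
\pi_w(x)=P_{b,0}(w\cdot X\ge w\cdot x).
\]
We say that the test is \emph{valid at} a positive probability vector $p$ if $P_{b,\log p}(\pi_w\le\alpha)\le\alpha$ for all $b$ and all $\alpha\in[0,1]$. It then has level $\alpha$ at $p$ for every sample size.

\begin{theorem}\label{semialg}
Let
\[
\mathcal N(w)=\{p>0:\ p^{g^+}\le p^{g^-}\ \text{for all }g\in\G\text{ with }w\cdot g>0\}.
\]
\begin{itemize}
\item[(a)] In every log-linear model, the test is valid at each $p\in\mathcal N(w)$.
\item[(b)] In a paired model, the test is valid at $p$ if and only if $p\in\mathcal N(w)$.
\item[(c)] In a paired model, suppose that a circuit $c$ satisfies $w\cdot c>0$ and $p^{c^+}>p^{c^-}$. Then there is a sequence of Poisson tables, with positive means and the same odds ratios as $p$, along which $\pi_w\to0$ in probability.
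\end{itemize}
\end{theorem}
\begin{proof}
Write $\theta=\log p$.

(a) Let $f$ be the indicator of $\{w\cdot x\ge t\}$ and let $h=-e^{\theta\cdot x}$. If $w\cdot g=0$, then $f$ is constant along $g$. If $w\cdot g>0$, then $\theta\cdot g\le0$, and both functions are increasing along $g$. If $w\cdot g<0$, both are increasing along $-g$. By Theorem \ref{fkg} and Eq.~\eqref{tilt},
\[
P_{b,\theta}(w\cdot X\ge t)\le P_{b,0}(w\cdot X\ge t).
\]
The event $\{\pi_w\le\alpha\}$ is such a tail event, and its probability under $P_{b,0}$ is at most $\alpha$.

(b) If $p\notin\mathcal N(w)$, some $g\in\G$ has $w\cdot g>0$ and $\theta\cdot g>0$. On the fiber $\{g^+,g^-\}$ take $\alpha=P_{b,0}(g^+)$. The test rejects at $g^+$, and $P_{b,\theta}(g^+)>\alpha$.

(c) The support $S$ of $c$ is invariant under the involution. So every move has sum zero on $S$ and sum zero outside $S$. The means $np_k$ for $k\in S$ and $p_k/n$ for $k\notin S$ therefore have the same odds ratios as $p$. Let $n\to\infty$. With probability tending to one the observed table $x$ vanishes outside $S$. Then its whole fiber vanishes there, and is contained in $x+\Z c$. Moreover $x_k/n\to p_k$ in probability for $k\in S$.

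On this fiber the ratio
\[
\rho_j=\frac{P_{b,0}(x+(j+1)c)}{P_{b,0}(x+jc)}=\frac{(x+jc)!}{(x+(j+1)c)!}
\]
is non-increasing in $j$. For each fixed $j\in\Z$ it tends in probability to $e^{-\theta\cdot c}<1$. Fix $\rho\in(e^{-\theta\cdot c},1)$ and a positive integer $\ell$. With probability tending to one $\rho_{-\ell}\le\rho$, and then
\[
\pi_w(x)=\sum_{j\ge0}P_{b,0}(x+jc)\le\frac{\rho^{\ell}}{1-\rho}.
\]
Since $\ell$ is arbitrary, the claim follows.
\end{proof}

Applying the theorem to $M_2$ with two layers, we obtain the following.

\begin{corollary}\label{twotables}
Let two tables have positive cell probabilities $p_1$ and $p_2$, and let $A$ be any base model. The exact test of $M_2$ which rejects for large values of $w\cdot x_1$, where $x_1$ is the first table, is valid if and only if
\[
p_1^{g^+}p_2^{g^-}\le p_1^{g^-}p_2^{g^+}\qquad\text{for all Graver moves $g$ of $A$ with $w\cdot g>0$.}
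\]
Suppose that the base model is independence, quasi-independence or quasi-symmetry, and that one of these inequalities fails. Then at any level $\alpha>0$ the rejection probability has supremum $1$ over the Poisson tables with the same odds ratios for the moves of $M_2$.
\end{corollary}

\section{Exact and asymptotic tests for nested models}\label{nested}

Let $Q_b=\{y\in\R^K_{\ge0}:A^ty=b\}$, and let $m(\theta)$ be the minimizer of $\sum_ky_k(\log y_k-\theta_k)$ on $Q_b$. Its support is the set of cells which do not vanish identically on $Q_b$. On these cells $\log m(\theta)-\theta$ agrees with a vector of $\im A$, and $m(\theta)$ is smooth in $\theta$. The vector $m=m(0)$ contains the usual maximum likelihood fitted values, possibly on the boundary of the model.

We first compare $m(\theta)$ with the exact mean. The result is an analogue of the proximity theorems of integer programming \cite{CGST,HS}, from which we borrow the use of Eq.~\eqref{conformal}.

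\begin{theorem}\label{prox}
Let $\gamma$ be the largest entry and $D$ the largest degree of a Graver move. For every fiber, every $\theta$ and every cell $k$,
\[
|\E_{b,\theta}X_k-m_k(\theta)|\le\nu\gamma^2D .
\]
\end{theorem}
\begin{proof}
Fix $\theta$ and write $\mu=\mu(b)=\E_{b,\theta}X$. In Eq.~\eqref{cube} we have $X-Y=\sum_j\varepsilon_jg_j$ and $\sum_j|g_{j,k}|\le X_k+Y_k$. Therefore
\[
|\Cov(X_k,X_l)|=\frac12\Big|\E\sum_jg_{j,k}\,g_{j,l}\Big|\le\gamma\mu_k .
\]
If $\mu_k>0$, then $x_kP_{b,\theta}(x)=\mu_kP_{b-a_k,\theta}(x-e_k)$, where $e_k$ is the $k$-th unit vector. It follows that
\begin{equation}\label{lip}
|\mu_l(b-a_k)-\mu_l(b)|=\Big|\frac{\Cov(X_k,X_l)}{\mu_k}-\mathbf 1_{k=l}\Big|\le\gamma ,
\end{equation}
where for $k=l$ we use that the quotient lies in $[0,\gamma]$ and $\gamma\ge1$.

Let $u=e_{k_1}+\dots+e_{k_s}$ with $s\le D$, and put $(X)_u=\prod_kX_k(X_k-1)\cdots(X_k-u_k+1)$. The same identity gives
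\[
\E(X)_u=\mu_{k_1}(b)\,\mu_{k_2}(b-a_{k_1})\cdots\mu_{k_s}(b-a_{k_1}-\dots-a_{k_{s-1}}),
\]
where the product stops if a factor is zero. With $\eta=\gamma D$, Eq.~\eqref{lip} yields
\begin{equation}\label{moments}
\prod_k\max(\mu_k-\eta,0)^{u_k}\le\E(X)_u\le\prod_k(\mu_k+\eta)^{u_k}.
\end{equation}
If the $j$-th factor is the first zero, then $\mu_{k_j}\le\eta$, so the lower bound holds in that case too. Also $\E(X)_u=e^{\theta\cdot u}Z_{b-A^tu}(\theta)/Z_b(\theta)$, an empty sum being zero. Hence every move $c$ satisfies
\begin{equation}\label{toric}
\E(X)_{c^+}=e^{\theta\cdot c}\,\E(X)_{c^-}.
\end{equation}

If $\mu\neq m(\theta)$, write $\mu-m(\theta)$ as in Eq.~\eqref{conformal}, and suppose that a term $tc$ has $t>\eta$. Then $\mu_k-\eta>m_k(\theta)$ where $c_k>0$, and $\mu_k+\eta<m_k(\theta)$ where $c_k<0$. The support of $c$ lies in that of $m(\theta)$. By Eq.~\eqref{moments},
\[
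\E(X)_{c^+}>m(\theta)^{c^+}=e^{\theta\cdot c}\,m(\theta)^{c^-}>e^{\theta\cdot c}\,\E(X)_{c^-},
\]
contrary to Eq.~\eqref{toric}. So there are at most $\nu$ terms, each with entries at most $\eta\gamma$ in absolute value.
\end{proof}

Now let $A'=(A\mid B)$ be a larger model, where $B$ has $q=\rank A'-\rank A\ge1$ columns. Put
\[
J(y\mid m)=\sum_k\Big(y_k\log\frac{y_k}{m_k}-y_k+m_k\Big),
\]
with the usual conventions at zero. On $Q_b$ this function differs from $\sum_ky_k\log y_k$ by a constant. The log-likelihood ratio statistic for $A$ inside $A'$ is
\[
G^2(x)=2\min\{J(y\mid m):\ y\ge0,\ A'^ty=A'^tx\}.
\]
We measure the distance between exact and asymptotic $p$-values on a fiber by
\[
\Delta(b)=\sup_t\big|P_{b,0}(G^2\ge t)-P(\chi^2_q\ge t)\big| .
\]
A subscript $S$ denotes restriction to a set $S$ of cells. The number
\[
q(S)=\rank A'_S-\rank A_S
\]
is the dimension of the image under $B^t$ of the vectors of $\ker A^t$ supported on $S$. It is non-decreasing in $S$, and it counts the tested parameters which can be identified from the cells of $S$.

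\begin{definition}
The \emph{critical fitted value} $\tau(b)$ is the largest $t\ge0$ such that $q(\{k:m_k\ge t\})=q$.
\end{definition}

\begin{theorem}\label{chisq}
Fix the nested models $A$ and $A'$. Along any sequence of fibers, $\Delta(b)\to0$ if and only if $\tau(b)\to\infty$.
\end{theorem}
\begin{proof}
We omit the index of the sequence. Since $\chi^2_q$ is continuous, $\Delta\to0$ is equivalent to the convergence in law of $G^2$ to $\chi^2_q$. The constants $\kappa_i>0$ below depend only on $A$ and $B$.

\emph{Sufficiency.} We discard the cells with $m_k=0$, which vanish on $Q_b$. For $\delta\in\R^q$ put
\[
\Psi(\delta)=\log\E_{b,0}\,e^{\delta\cdot B^t(X-m)},\qquad
\Lambda(\delta)=\max_{y\in Q_b}\{\delta\cdot B^t(y-m)-J(y\mid m)\}.
\]
The maximum is attained at $m(B\delta)$. Both functions vanish at $0$, and their gradients are $B^t(\E_{b,B\delta}X-m)$ and $B^t(m(B\delta)-m)$. Theorem \ref{prox} gives
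\begin{equation}\label{psi}
|\Psi(\delta)-\Lambda(\delta)|\le\kappa_1|\delta| .
\end{equation}

Let $w=B\delta$, $y=m(sw)$ and $r=\frac{d}{ds}\log y$. Then $r-w\in\im A$, and the vector $(y_kr_k)_k=\frac{dy}{ds}$ lies in $\ker A^t$. Consequently
\[
v(s):=\frac{d^2}{ds^2}\Lambda(s\delta)=\sum_ky_kr_k^2=\min_{\lambda\in\R^d}\sum_ky_k(w_k-a_k\cdot\lambda)^2 .
\]
Since $\frac{dr}{ds}\in\im A$, we also have $v'(s)=\sum_ky_kr_k^3$. The residual $r$ is bounded independently of the weights, as in \cite{Stew}. Indeed, if $r_k\ne0$, then Eq.~\eqref{conformal} applied to $\frac{dy}{ds}$ gives a circuit $c$ with $c_k\neq0$ whose signs agree with those of $r$. Thus $|r_k|\le r\cdot c=w\cdot c\le\kappa_2|\delta|$, and $|v'|\le\kappa_2|\delta|v$. If $V$ is the Hessian of $\Lambda$ at $0$, integrating twice gives
\begin{equation}\label{quad}
\tfrac12e^{-\kappa_2|\delta|}\,\delta^tV\delta\le\Lambda(\delta)\le\tfrac12e^{\kappa_2|\delta|}\,\delta^tV\delta .
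\end{equation}

For $S=\{k:m_k\ge\tau\}$, the columns of $B_S$ are independent modulo $\im A_S$. There are finitely many sets $S$, so the formula for $v(0)$ gives $\delta^tV\delta\ge\kappa_3\tau|\delta|^2$. Hence $V^{-1/2}\to0$. By Eqs.~\eqref{psi} and \eqref{quad}, both $\Psi(V^{-1/2}\xi)$ and $\Lambda(V^{-1/2}\xi)$ tend to $|\xi|^2/2$, uniformly on bounded sets. The first limit shows that $W=V^{-1/2}B^t(X-m)$ converges in law to a standard Gaussian vector. By convex duality,
\[
\tfrac12G^2=\sup_\xi\{\xi\cdot W-\Lambda(V^{-1/2}\xi)\}.
\]
Fix $M>0$ and suppose $|W|\le M$. The concave function in braces vanishes at $0$ and is eventually negative on the sphere $|\xi|=3M$, so the supremum is attained inside this sphere. It follows that $G^2-|W|^2\to0$ in probability, and $G^2\to\chi^2_q$ in law.

\emph{Necessity.} Suppose that $G^2\to\chi_q^2$ in law while $\tau$ is bounded along a subsequence. Passing to a further subsequence, we may assume that $m_k\to\infty$ for $k$ in a set $S$ and that $m_k$ is bounded on the complement $O$. Then $q_1=q(S)<q$. By Theorem \ref{prox}, $X_O$ has bounded mean, so we may also assume that it converges in law to a random vector $U$ of $\N^O$.

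We use the following observation. If $J_S(y\mid m)$ is bounded, then $y_k/m_k\to1$ on $S$. The partial derivatives of $J$ are $\log(y_k/m_k)$. So for any bounded sequence of vectors $e$, the vector $y+e$ is eventually positive on $S$, and
\begin{equation}\label{stable}
J_S(y+e\mid m)-J_S(y\mid m)\to0 .
\end{equation}

Fix $u$ with $P(U=u)>0$ and condition on $X_O=u$. Under this conditioning $G^2$ is still bounded in probability. Let $L$ be the projection of $\ker A'^t$ on the coordinates in $O$, and let $\iota:L\to\ker A'^t$ be a linear right inverse of this projection. Define
\begin{align*}
J_1(x)&=\min\{J_S(y\mid m):\ y\in\R_{\ge0}^S,\ (A'_S)^ty=(A'_S)^tx_S\},\\
J_2(u)&=\min\{J_O(y\mid m):\ y\in\R_{\ge0}^O,\ y-u\in L\}.
\end{align*}
We claim that for any sequence of tables $x\in\F_b$ with $x_O=u$ and $G^2(x)$ bounded,
\begin{equation}\label{sum}
\tfrac12G^2(x)=J_1(x)+J_2(u)+o(1).
\end{equation}
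Let $y$ attain the minimum defining $G^2(x)$. Then $y_O$ is bounded, and it is feasible for $J_2$. The vector $y-\iota(y_O-u)$ equals $u$ on $O$, so its restriction to $S$ is eventually feasible for $J_1$. By Eq.~\eqref{stable}, $J_1+J_2\le G^2/2+o(1)$. In particular $J_1$ and $J_2$ are bounded. Conversely, let $y_S$ and $y_O$ attain $J_1$ and $J_2$. Then $y_O$ is bounded, and $(y_S,u)+\iota(y_O-u)$ is eventually feasible for $G^2(x)$. Eq.~\eqref{stable} gives the opposite inequality, and the claim is proved.

Given $X_O=u$, the table $X_S$ is hypergeometric for the model $A_S$, with sufficient statistic $\tilde b=b-A_O^tu$. Let $\tilde m$ be its fitted values. The vector $\tilde b-A_S^tm_S=A_O^t(m_O-u)$ is bounded and lies in the range of $A_S^t$, so it equals $A_S^te$ with $e$ bounded. Since $\log m_S\in\im A_S$, the vector $\tilde m$ minimizes $J_S(\cdot\mid m)$ subject to $A_S^ty=\tilde b$. Thus
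\[
J_S(\tilde m\mid m)\le J_S(m_S+e\mid m)\to0,
\]
and $\tilde m_k\to\infty$ for all $k\in S$. As $\log(\tilde m/m_S)\in\im A_S$, every $y\ge0$ with $A_S^ty=\tilde b$ satisfies
\[
J_S(y\mid m)=J_S(y\mid\tilde m)+J_S(\tilde m\mid m).
\]
Therefore $2J_1(X)$ differs by $o(1)$ from the statistic $G^2$ for $A_S$ inside $A'_S$. By the first part of the proof, it converges in law to $\chi^2_{q_1}$. When $q_1=0$, which includes the case $S=\emptyset$, that statistic is zero and we read $\chi_0^2=0$.

By a diagonal argument, we may assume that the bounded sequence $2J_2(u)$ has a limit $j(u)$ for every $u$ with $P(U=u)>0$. Eq.~\eqref{sum} now shows that $\chi^2_q$ has the law of $\chi^2_{q_1}+j(U)$, with independent summands. Dividing the Laplace transforms, $j(U)$ has the law $\chi^2_{q-q_1}$. This is impossible, because $j(U)$ takes countably many values and $q>q_1$.
\end{proof}

For a goodness-of-fit test, where $A'$ is saturated, $\tau$ is the smallest fitted value among the cells changed by some move. For the comparison of tables it can be much larger than that.

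\begin{corollary}\label{m0m1}
Fix $H\ge2$ and a base model $A$ of rank $r\ge2$, and consider the test of $M_0$ inside $M_1$ for tables of positive sizes $N_1,\dots,N_H$. Let $\hat p$ be the fitted probabilities of the pooled table, and let $\beta$ be the largest $t$ such that the rows $a_k$ with $\hat p_k\ge t$ have rank $r$. Then $\tau=\beta\min_hN_h$, and $\Delta\to0$ if and only if this number tends to infinity. For quasi-symmetry,
\[
\beta=\min\Big\{\min_i\hat p_{ii},\ \ \min_{i<j}\max(\hat p_{ij},\hat p_{ji}),\ \ \max_{T}\min_{\{i,j\}\in T}\min(\hat p_{ij},\hat p_{ji})\Big\},
\]
where $T$ runs over the spanning trees on the $I$ categories.
\end{corollary}
\begin{proof}
The fitted values under $M_0$ are $N_h\hat p_k$. Let $N_1\ge\dots\ge N_H$. The cells with fitted value at least $t$ form nested sets $S_1\supseteq\dots\supseteq S_H$ in the layers. Suppose that exactly $H'\ge1$ of them are non-empty, and let $r_h=\rank A_{S_h}$. On these cells $M_1$ has rank $r_1+\dots+r_{H'}$ and $M_0$ has rank $r_1+H'-1$. The difference is $\sum_{h=2}^{H'}(r_h-1)$. It equals $q=(H-1)(r-1)$ exactly when $r_H=r$, which gives the formula for $\tau$.

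For quasi-symmetry, $\im A$ consists of the arrays $s_{ij}+\lambda_i-\lambda_j$ with $s$ symmetric. A set $S$ has full rank if and only if no nonzero array of this form vanishes on $S$. So $S$ must contain the diagonal and at least one cell of each symmetric pair. Given this, $\lambda$ extends to an array vanishing on $S$ exactly when $\lambda_i=\lambda_j$ for all the pairs with both cells in $S$. The extension is unique, and it is zero exactly when $\lambda$ is constant. Hence full rank is equivalent to these pairs forming a connected graph on the categories.
\end{proof}

\section{Examples}\label{examples}

In the first two examples we compare two tables under $M_2$, and we write $\theta=\log p_1-\log p_2$. Consider a hypothesis of the form $\theta\cdot c\le0$ for all $c$ in a finite set of moves, and let $\mathcal K$ be the convex cone generated by these moves. By Corollary \ref{twotables} and Farkas' lemma, the test based on $w$ is valid on the whole hypothesis if and only if
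\begin{equation}\label{farkas}
g\in\mathcal K\qquad\text{for all Graver moves $g$ of the base model with $w\cdot g>0$.}
\end{equation}
In particular $w$ must vanish on the Graver moves outside $\mathcal K\cup-\mathcal K$.

\subsection{Direction of social mobility}

Take quasi-symmetry as the base model, with ordered categories. The odds ratio of the loop $[i,j,k]$, for $i<j<k$, measures the asymmetry of the exchanges among three classes. Consider the hypothesis that none of these odds ratios is larger in the first table than in the second. A natural statistic is the count above the diagonal, $u\cdot x=\sum_{i<j}x_{ij}$.

\begin{proposition}
For $I=3$ and $I=4$, the linear statistics whose exact test is valid on this hypothesis are the non-negative multiples of $u\cdot x$, up to a term which is constant on each fiber. For $I\ge5$, they are only those which are constant on each fiber.
\end{proposition}
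\begin{proof}
On a symmetric loop, $u$ equals the number of ascents minus the number of descents. Each generator of $\mathcal K$ has $u\cdot g=1$ and degree $3$. So every move $g\in\mathcal K$ has degree at most $3\,u\cdot g$.

Let $w$ satisfy \eqref{farkas}. For $a<b<c<d$, the loops
\[
[a,b,d,c]=[a,b,d]-[a,c,d],\qquad [a,c,b,d]=[a,b,d]-[a,b,c]
\]
have $u\cdot g=0$. They lie outside $\mathcal K\cup-\mathcal K$, so $w$ vanishes on them. Since $[a,b,c]+[a,c,d]=[a,b,d]+[b,c,d]$, it takes the same value on these four triangles. Hence it takes a common value $\lambda$ on all the generators. The generators span the moves, so $w\cdot g=\lambda\,u\cdot g$ for every move. Also $\lambda\ge0$, because $-[1,2,3]\notin\mathcal K$.

For $I\le4$, the only loops with $u\cdot g>0$ are the generators and, when $I=4$, the loop $[1,2,3,4]=[1,2,3]+[1,3,4]$. So \eqref{farkas} holds for all $\lambda\ge0$. For $I\ge5$, the loop $[1,3,5,2,4]$ has degree $5$ and $u\cdot g=1$. It is not in $\mathcal K$, and $\lambda=0$.
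\end{proof}

The mobility tables in \cite{BR} have four classes, so for that format the test based on $u$ is valid at every sample size. With five classes, Corollary \ref{twotables} shows that its size on the hypothesis is $1$.

\subsection{Strength of association}

In the layer effect model of Xie \cite{Xie}, the departure of layer $h$ from the base model is $\phi_h\psi$, for a common pattern $\psi$. Then $\theta\cdot g=(\phi_1-\phi_2)\,\psi\cdot g$. By Corollary \ref{twotables}, the test with scores $w$ is valid for all $\phi_1\le\phi_2$ if and only if $\psi\cdot g\ge0$ for every Graver move with $w\cdot g>0$. Only the signs of the pattern on these moves need to be specified correctly.

Now take independence as the base model, and the hypothesis that no local odds ratio is larger in the first table than in the second. The generators of $\mathcal K$ are the basic moves $c_{ij}$ on the rows $i,i+1$ and the columns $j,j+1$, with $+1$ in the cell $(i,j)$. They form a basis of the moves. For $I=3$, the only loops outside $\mathcal K\cup-\mathcal K$ are $\pm(c_{11}-c_{22})$ and $\pm(c_{12}-c_{21})$. So the statistic $\sum_{i,j}ij\,x_{ij}$, which equals $1$ on every $c_{ij}$, gives a valid test.

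For $I\ge4$, let $w$ be valid and put $\omega_{ij}=w\cdot c_{ij}$. The two exceptional loops on the first three rows, taken on the columns $1,2,3$ and then on the columns $1,2,4$, give
\[
\omega_{11}=\omega_{22}=\omega_{22}+\omega_{23},\qquad \omega_{21}=\omega_{12}=\omega_{12}+\omega_{13}.
\]
Hence $\omega_{13}=\omega_{23}=0$. By symmetry $\omega_{11}=\omega_{21}=0$, so all six values vanish. The same holds in each block of three consecutive rows and four consecutive columns. Thus every valid linear statistic is constant on the fibers.

\subsection{Sparse tables and rater agreement}

Consider the test of $M_0$ inside $M_1$ under quasi-symmetry. Take two copies of the table
\[
\begin{pmatrix}n^3&n^3&n^3\\ n&n^3&n^3\\ 0&n&n^3\end{pmatrix}.
\]
The fitted values of each layer are obtained by adding $s\,[1,2,3]$, where $0<s<n$ and $s(n^3+s)^2=(n-s)^2(n^3-s)$. So the smallest fitted value is $s\sim1/n$, while $\tau=n-s$. By Corollary \ref{m0m1}, the chi-square approximation is asymptotically correct on these fibers although a fitted value tends to zero.

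On the other hand, a single diagonal cell or symmetric pair with bounded pooled count keeps $\Delta$ away from zero, however large the samples are. In the rater agreement data of \cite{BR}, the cells $(1,5)$ and $(5,1)$ are empty in both tables, so $\tau=0$. As long as these cells stay empty, no increase of the other counts makes the exact distribution converge to the nominal $\chi^2_{18}$.

\begin{thebibliography}{99}

\bibitem{AC} A. Agresti and B. A. Coull, The analysis of contingency tables under inequality constraints, \emph{J. Statist. Plann. Inference} 107 (2002), 45--73.

\bibitem{BG} J. van den Berg and A. Gandolfi, BK-type inequalities and generalized random-cluster representations, \emph{Probab. Theory Related Fields} 157 (2013), 157--181.

\bibitem{BR} C. Bocci and F. Rapallo, Exact tests to compare contingency tables under quasi-independence and quasi-symmetry, arXiv:1704.04926.

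\bibitem{CS} A. Cohen and H. B. Sackrowitz, Tests for independence in contingency tables with ordered categories, \emph{J. Multivariate Anal.} 36 (1991), 56--67.

\bibitem{CSS} A. Cohen, H. B. Sackrowitz and E. Samuel-Cahn, Cone order association, \emph{J. Multivariate Anal.} 55 (1995), 320--330.

\bibitem{CGST} W. Cook, A. M. H. Gerards, A. Schrijver and \'E. Tardos, Sensitivity theorems in integer linear programming, \emph{Math. Programming} 34 (1986), 251--264.

\bibitem{DS} P. Diaconis and B. Sturmfels, Algebraic algorithms for sampling from conditional distributions, \emph{Ann. Statist.} 26 (1998), 363--397.

\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Correlation inequalities on some partially ordered sets, \emph{Comm. Math. Phys.} 22 (1971), 89--103.

\bibitem{Gin} J. Ginibre, General formulation of Griffiths' inequalities, \emph{Comm. Math. Phys.} 16 (1970), 310--328.

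\bibitem{GV} F. Granot and A. F. Veinott, Substitutes, complements and ripples in network flows, \emph{Math. Oper. Res.} 10 (1985), 471--497.

\bibitem{Hab} S. J. Haberman, Log-linear models and frequency tables with small expected cell counts, \emph{Ann. Statist.} 5 (1977), 1148--1169.

\bibitem{Har} T. E. Harris, A lower bound for the critical probability in a certain percolation process, \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.

\bibitem{HS} D. S. Hochbaum and J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, \emph{J. ACM} 37 (1990), 843--862.

\bibitem{JP} K. Joag-Dev and F. Proschan, Negative association of random variables with applications, \emph{Ann. Statist.} 11 (1983), 286--295.

\bibitem{JLL} J. R. Johnson, I. Leader and E. Long, Correlation for permutations, \emph{J. Combin. Theory Ser. A} 175 (2020), 105260.

\bibitem{KY} S. G. Kou and Z. Ying, Asymptotics for a $2\times2$ table with fixed margins, \emph{Statist. Sinica} 6 (1996), 809--829.

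\bibitem{Mano} S. Mano, Direct sampling from conditional distributions by sequential maximum likelihood estimations, arXiv:2502.00812.

\bibitem{McQ} C. McQuillan, Approximating Holant problems by winding, arXiv:1301.2880.

\bibitem{Propp} J. Propp, Lattice structure for orientations of graphs, arXiv:math/0209005.

\bibitem{Shef} S. Sheffield, \emph{Random Surfaces}, Ast\'erisque 304, 2005.

\bibitem{Stew} G. W. Stewart, On scaled projections and pseudoinverses, \emph{Linear Algebra Appl.} 112 (1989), 189--193.

\bibitem{St} B. Sturmfels, \emph{Gr\"obner Bases and Convex Polytopes}, American Mathematical Society, 1996.

\bibitem{TKT} N. Takayama, S. Kuriki and A. Takemura, $A$-hypergeometric distributions and Newton polytopes, arXiv:1510.02269.

\bibitem{Xie} Y. Xie, The log-multiplicative layer effect model for comparing mobility tables, \emph{Amer. Sociol. Rev.} 57 (1992), 380--395.

\end{thebibliography}

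\end{document}
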